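# Propagate or Re-Learn: A Staircase Law for Wasserstein Ambiguity Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent distributionally robust motion planner represents uncertainty by Wasserstein balls with discrete centers. It propagates these balls step by step and periodically re-learns them. We ask how far any sound propagation rule can improve on it, even with known distributions and unlimited computation.

For a $d$-dimensional integrator with a deterministic initial state and any finite-variance noise, the answer in the 2-Wasserstein distance is a staircase. Let the noise covariance have eigenvalues $\sigma_1^2\ge\dots\ge\sigma_d^2$, and let the centers have $M$ atoms, with $H^{j/2}\ll M\ll H^{(j+1)/2}$. The smallest squared radius after $H$ steps is then $(\sigma_{j+1}^2+\dots+\sigma_d^2+o(1))H$. Moreover, $o(\sqrt H)$ atoms are asymptotically no better than one. Up to explicit constant factors, the same law holds for Euler discretizations of Lipschitz nonlinear systems with additive noise.

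Under a density condition and a moment condition on the noise, we also find the optimal order for rules that add up their one-step errors, as the planner does. For a fixed small relative accuracy, these rules need $\Theta(H^d)$ atoms, the best rule needs $\Theta(H^{d/2})$, and re-learning needs $O(1)$.

## 1. Introduction

Planning with formal guarantees requires a description of uncertainty that is cheap to update and to check against obstacles. Wasserstein balls with discrete centers offer both. The L2P-DR-Forest planner of Figueiredo et al. [1] stores one at each node of a search tree. To extend a node, it moves the atoms through the dynamics, compresses them back to a budget $M$, and enlarges the radius. Because the radius grows, the planner repeatedly starts new trees from re-learned balls. Without this step it fails on all five benchmarks of [1].

This failure might be due to the Lipschitz bound, the compression heuristic, or the finite data. If so, a better propagation rule could make re-learning unnecessary. We show that an obstruction remains when all three are removed.

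A sound rule must account for every distribution in the current ball. Among them is one in which each atom has been inflated into a large convex cell. Noise acts almost freely along the long axes of such a cell, and the center cannot absorb it. The number of long axes is an integer, so the optimal radius decreases in jumps as $M$ grows.

For additive noise and a drift that is Lipschitz on the time scale of the horizon (Assumption 1), our contributions are:

- A lower bound for every sound propagation of 2-Wasserstein balls with $M$-atom centers. For the integrator started at a point, it is asymptotically exact away from the jumps (Theorem 1).
- A radius update that attains this bound and is never worse than the triangle inequality (Proposition 2).
- The optimal order of the radius for rules that add up their errors, under density and moment conditions on the noise (Theorem 3).
- The optimal order of the number of re-learning stages for the Gaussian integrator (Corollary 5).

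**Related Works.** The propagation of optimal-transport ambiguity sets is studied in [2]. Figueiredo et al. [3] and Adams et al. [4] give computable radii for nonlinear systems. These converge for contracting dynamics and are tighter than the Lipschitz bound used in [1]. Our soundness condition is that of [4, Proposition 1], with known noise. Recursive marginal quantization [5] also alternates propagation and compression, and bounds its error by a weighted sum of one-step quantization errors. These works give upper bounds for particular schemes. We know of no earlier lower bound covering all choices of discrete centers and radii. The phenomenon is a distributional analogue of the wrapping effect in interval analysis [6].

Our tools are classical. The lower bounds use the maximal correlation functional [7], the convex cells of semi-discrete transport [8], John's ellipsoid [9], and a Metropolis step [10]. The construction uses unbiased rounding, as in dual quantization [11], and treats bias and variance separately, as in Milstein's mean-square analysis [12].

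## 2. Preliminaries

**Notation.** We write $|\cdot|$ for the Euclidean norm, $g\#Q$ for a push-forward, $*$ for convolution, and $Q+z$ for the translate of $Q$ by $z$. All distributions are on $\mathbb R^d$ and have finite $\|Q\|^2:=\int|x|^2dQ$.

**Wasserstein distance.** Let $\mathbb W$ be the 2-Wasserstein distance and $\mathbb B_\epsilon(\mu):=\{Q:\mathbb W(Q,\mu)\le\epsilon\}$. Expanding the square gives
$$\mathbb W^2(Q+z,Q')=\mathbb W^2(Q,Q')+|z|^2+2\langle z,\operatorname{mean}Q-\operatorname{mean}Q'\rangle .\tag{1}$$
Pierce's lemma [5, Theorem 2.1(b)] states that the law of any random vector $Y$ is within distance $C_d(\mathbb E|Y|^3)^{1/3}M^{-1/d}$ of a law with at most $M$ atoms.

**Maximal correlation.** Let $K$ be the centered Euclidean ball of radius $\sqrt{1+2/d}$, and let $V$ be uniform on $K$. Then $\mathbb E|V|^2=1$. Define
$$\Phi(Q):=\max\mathbb E\langle Y,V\rangle,$$
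where the maximum is over couplings of $Y\sim Q$ with $V$. The independent coupling, gluing, and Cauchy–Schwarz give
$$0\le\Phi(Q)\le\|Q\|,\qquad|\Phi(Q)-\Phi(Q')|\le\mathbb W(Q,Q').\tag{2}$$

## 3. Problem Formulation

Fix a control sequence of length $H$, write $g_k=g(\cdot,u_k)$, and consider
$$x_{k+1}=g_k(x_k)+\omega_k,\qquad x_0\sim\mathbb P_0,\qquad\omega_k\sim\mathbb P_\omega .$$
The $\omega_k$ are i.i.d. and independent of $x_0$. We absorb their mean into $g_k$. Their covariance $\Sigma\ne0$ has eigenvalues $\sigma_1^2\ge\dots\ge\sigma_d^2$, and we set
$$S_j:=\sum_{i>j}\sigma_i^2,\qquad 0\le j\le d.$$
The one-step map on distributions is $T_kQ:=(g_k\#Q)*\mathbb P_\omega$.

**Assumption 1.** For a fixed $\lambda\ge0$, each drift $b_k:=g_k-\mathrm{id}$ is $(\lambda/H)$-Lipschitz. Moreover, $\mathbb E|x_0-\mathbb Ex_0|^2\le S_0H$.

The case $\lambda=0$ is the integrator $x_{k+1}=x_k+u_k+\omega_k$. The assumption also covers every Euler scheme $x_{k+1}=x_k+hf(x_k,u_k)+\sqrt h\,\omega_k$ started at a point, with $h=1/H$ and $f$ $\lambda$-Lipschitz in the state. To see this, divide the state by $\sqrt h$.

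**Definition 1 (Tube).** An *$M$-atom tube* is a sequence of balls $\mathbb B_k=\mathbb B_{\epsilon_k}(\mu_k)$, $0\le k\le H$, whose centers have at most $M$ atoms and which satisfy
$$\mathbb P_0\in\mathbb B_0,\qquad T_k\mathbb B_k\subseteq\mathbb B_{k+1}\quad(k<H).$$
It is *additive* if also $\epsilon_{k+1}\ge\epsilon_k+\mathbb W(T_k\mu_k,\mu_{k+1})$ for all $k<H$.

The atoms and weights may be optimized jointly over the horizon, with full knowledge of the system. Only the soundness of each step is required.

The procedure `Propagate` of [1] produces an additive tube. Its update is $\epsilon_{k+1}=\mathcal L(\epsilon_k+\epsilon_\omega)+\epsilon_{\rm compr}$, where $\mathcal L\ge1$ for additive noise. For every noise law in the learned noise ball, this update is sound and $\epsilon_\omega+\epsilon_{\rm compr}\ge\mathbb W(T_k\mu_k,\mu_{k+1})$. Since [1] tracks escaped mass separately, $\mathbb P_0$ and $\mathbb P_\omega$ are there the laws conditioned on the learned boxes.

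**Problem 1.** Determine the smallest terminal radius $\epsilon_H$ of an $M$-atom tube, and of an additive $M$-atom tube.

## 4. Optimal Propagation of Ambiguity Sets

Throughout, $d$, $\lambda$ and $\mathbb P_\omega$ are fixed, and constants $c,C>0$ may depend on them. All estimates are uniform over the drifts and initial laws allowed by Assumption 1. Proofs are in Appendix A.

### 4.1 Arbitrary Propagation Rules

Let $\chi(t):=\int_0^1e^{2ts}ds$, so that $\chi(0)=1$.

**Theorem 1 (Staircase Law).** *Let Assumption 1 hold, let $M=M(H)\ge1$, and let $H\to\infty$.*

*(a) If $0\le j<d$ and $M=o(H^{(j+1)/2})$, every $M$-atom tube satisfies*
$$\epsilon_H^2\ge\big(\chi(-\lambda)S_j-o(1)\big)H .$$

*(b) Let $x_0$ be deterministic. If $j=0$, or if $1\le j\le d$ and $M/H^{j/2}\to\infty$, some $M$-atom tube satisfies*
$$\epsilon_H^2\le\big(\chi(\lambda)S_j+o(1)\big)H .$$

For the integrator the two bounds coincide. For example, when $d=3$:

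| Number of atoms | Optimal $\epsilon_H^2/H$ tends to |
|---|---|
| $1\le M\ll H^{1/2}$ | $\sigma_1^2+\sigma_2^2+\sigma_3^2$ |
| $H^{1/2}\ll M\ll H$ | $\sigma_2^2+\sigma_3^2$ |
| $H\ll M\ll H^{3/2}$ | $\sigma_3^2$ |
| $M\gg H^{3/2}$ | $0$ |

Each factor $\sqrt H$ in the budget removes one principal component of the noise. Between the thresholds, additional atoms have no first-order effect.

The proof of (a) cuts a Euclidean ball of radius about $\ell$ into $M$ convex cells and attaches one to each atom, where $M^{1/(j+1)}\lesssim\ell\ll\sqrt H$. By a volume count, a typical cell is long compared with the noise in at least $d-j$ directions. In those directions the full noise variance enters the squared radius. The functional $\Phi$ shows that moving the centers recovers only $o(H)$ of it over the whole horizon.

Part (b) rests on the following update, which does not need Assumption 1.

**Proposition 2 (Bias–Variance Update).** *Let $g_k$ be $L$-Lipschitz. Let $X\sim\mu$, $\omega\sim\mathbb P_\omega$ and $X'\sim\mu'$ be jointly distributed, with $\omega$ independent of $X$. Put*
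$$m:=\mathbb E[X'\mid X],\qquad\beta^2:=\mathbb E|m-g_k(X)|^2,\qquad v:=\mathbb E|X'-m-\omega|^2 .$$
*Then $T_k\mathbb B_\epsilon(\mu)\subseteq\mathbb B_{\epsilon'}(\mu')$ for $\epsilon'^2=(L\epsilon+\beta)^2+v$.*

For the same coupling, the triangle inequality gives the radius $L\epsilon+\sqrt{\beta^2+v}$, which is at least $\epsilon'$. The optimal tube follows the top $j$ principal directions on a fine lattice and rounds without bias, so that its errors add in quadrature.

### 4.2 Additive Propagation Rules

We next determine what a better compression step can achieve if the radius update of [1] is kept.

**Theorem 3 (Additive Tubes).** *Let Assumption 1 hold. For $H,M\ge1$, put*
$$A(H,M):=\min\big\{H^{3/2}M^{-1/d},\;HM^{-1/(2d)}\big\}.$$

*(a) If $\mathbb P_\omega$ dominates a positive multiple of Lebesgue measure on some ball, every additive $M$-atom tube has $\epsilon_H\ge cA(H,M)$.*

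*(b) If $x_0$ is deterministic and $\mathbb E|\omega|^3<\infty$, some additive $M$-atom tube has $\epsilon_H\le CA(H,M)$.*

Thus, once $H$ exceeds $M^{1/d}$, the usual quantization rate $M^{-1/d}$ degrades to $M^{-1/(2d)}$. The cause is a trade-off. A wide center is costly to quantize, while a narrow one is costly to keep narrow against the noise.

## 5. Consequences for Re-Learning

We compare propagation with idealized re-learning, which may choose any $M$-atom ball containing the true state law, with no sampling error.

**Corollary 4 (Number of Atoms).** *Assume the hypotheses of both parts of Theorem 3, and fix $0<\alpha<\chi(-\lambda)\sigma_d^2/S_0$. As $H\to\infty$, the least $M$ that achieves $\epsilon_H^2\le\alpha S_0H$ is $O(1)$ for re-learning at time $H$, $\Theta(H^{d/2})$ for tubes, and $\Theta(H^d)$ for additive tubes.*

In the experiments of [1], $M$ is fixed and the planner adds trees. We model a branch of such a forest as a sequence of tubes on consecutive intervals partitioning $\{0,\dots,H\}$, each starting from a re-learned ball.

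**Corollary 5 (Number of Trees).** *Consider the integrator with deterministic $x_0$ and nondegenerate Gaussian noise. Fix $M\ge2$, and let $q\in(0,1)$ be the infimum of $\mathbb W^2(\mathbb P_\omega,\mu)/S_0$ over $M$-atom laws $\mu$. Fix $\alpha\in(q,1)$. The least number of tubes in a branch with $\epsilon_k^2\le\alpha S_0k$ for all $k\le H$ is $\Theta(\log H)$. If the tubes must be additive, it is $\Theta(\sqrt H)$.*

In this example, a better radius update reduces the number of stages from order $\sqrt H$ to order $\log H$. No sound update reduces the order further.

## 6. Limitations

Our lower bounds concern the certified radius. They do not say that the center is far from the true law. They apply to Euclidean 2-Wasserstein balls on $\mathbb R^d$ with discrete centers and additive noise, and they do not exploit a bounded state space. They do not cover certificates that retain further information, such as moments, or that exchange radius for escaped mass.

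Assumption 1 excludes contraction at a fixed rate per step, for which radii can stay bounded [3, 4]. Theorem 1 is asymptotic. It does not determine the constant when $M\asymp H^{j/2}$, or the rate of decay beyond $H^{d/2}$.

## 7. Conclusion

Even for an integrator with known noise, a bounded number of propagated atoms is asymptotically worth no more than one. Re-learning therefore addresses a limitation of the representation itself. The radius update of [1] can nevertheless be improved: in the setting of Corollary 4, the best rule needs only the square root of the number of atoms required by any additive rule.

## References

[1] E. Figueiredo, A. Banse, Q. H. Ho, R. Jungers, M. Lahijanian, L. Laurenti. Learn-To-Propagate: Distributionally robust motion planning for nonlinear uncertain systems. arXiv:2611.13863, 2026.

[2] L. Aolaritei, N. Lanzetti, H. Chen, F. Dörfler. Distributional uncertainty propagation via optimal transport. Preprint, 2022.

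[3] E. Figueiredo, S. Adams, P. Mohajerin Esfahani, L. Laurenti. Efficient uncertainty propagation with guarantees in Wasserstein distance. arXiv:2506.08689, 2025.

[4] S. Adams, E. Figueiredo, L. Laurenti. Formal uncertainty propagation for stochastic dynamical systems with additive noise. arXiv:2505.11219, 2025.

[5] G. Pagès, A. Sagna. Recursive marginal quantization of the Euler scheme of a diffusion process. arXiv:1304.2531, 2013.

[6] R. E. Moore. *Interval Analysis*. Prentice-Hall, 1966.

[7] I. Ekeland, A. Galichon, M. Henry. Comonotonic measures of multivariate risks. *Mathematical Finance*, 2012.

[8] F. Aurenhammer, F. Hoffmann, B. Aronov. Minkowski-type theorems and least-squares clustering. *Algorithmica*, 1998.

[9] F. John. Extremum problems with inequalities as subsidiary conditions. *Courant Anniversary Volume*, 1948.

[10] N. Metropolis et al. Equation of state calculations by fast computing machines. *J. Chem. Phys.*, 1953.

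[11] G. Pagès, B. Wilbertz. Intrinsic stationarity for vector quantization: Foundation of dual quantization. *SIAM J. Numer. Anal.*, 2012.

[12] G. N. Milstein, M. V. Tretyakov. *Stochastic Numerics for Mathematical Physics*. Springer, 2004.

[13] Y. Brenier. Polar factorization and monotone rearrangement of vector-valued functions. *Comm. Pure Appl. Math.*, 1991.

## A. Proofs

When Assumption 1 holds, we use coordinates centered on the trajectory $\bar x_0=\mathbb Ex_0$, $\bar x_{k+1}=g_k(\bar x_k)$. Then $g_k(0)=0$ and $|b_k(x)|\le\lambda|x|/H$, and $g_k$ is Lipschitz with constant $L:=1+\lambda/H$. Since $\mathbb E|x_{k+1}|^2\le L^2\mathbb E|x_k|^2+S_0$, we have $\mathbb E|x_k|^2\le CH$. Every tube contains the law of $x_k$ at time $k$, so
$$\|Q\|\le C\sqrt H+2\epsilon_k\qquad\text{for all }Q\in\mathbb B_k.\tag{3}$$

### A.1 Proof of Theorem 1(a)

**Lemma 6 (Inflated Atoms).** *For $0\le j<d$ and $\eta>0$, there are $n\in\mathbb N$ and $r>0$ with the following property. Let $M\ge1$, let $\mu$ have at most $M$ atoms, and let $(X,V)$ attain $\Phi(\mu)$. Let $Z\sim\mathbb P_\omega^{*n}$ be independent of $(X,V)$. If $\ell\ge rM^{1/(j+1)}$ and $0\le t\le\ell$, then*
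$$\Phi\big(\operatorname{law}(X+tV+Z)\big)\ge\Phi(\mu)+t+\frac{n(S_j-\eta)}{2\ell}.$$

*Proof.* Choose $\zeta\in(0,1)$ with $\zeta(1+\sqrt{S_0})^2\le\eta$. The central limit theorem holds in $\mathbb W$, because second moments converge. Hence, for some $n$, we can couple $Z$ with $G\sim\mathcal N(0,n\Sigma)$ so that $\mathbb E|Z-G|^2\le\zeta^2n$. Take $(Z,G)$ independent of $(X,V)$.

*Step 1: most cells have $d-j$ long directions.* Let $y_i$ be the atoms of $\mu$ and $p_i$ their masses. By [8], there are numbers $w_i$ such that, up to null sets, $X=y_i$ exactly when $V$ lies in the convex cell
$$C_i=\{v\in K:\langle y_i,v\rangle-w_i\ge\langle y_l,v\rangle-w_l\ \text{ for all }l\}.$$
Call $C_i$ *large* if $p_i\ge\zeta/M$. The other cells have total mass at most $\zeta$.

Fix a large cell. By John's theorem [9], it contains an ellipsoid whose $d$-fold dilation about its center $c_i$ contains the cell. Let $a_1\le\dots\le a_d$ be the semi-axes. They are at most the radius of $K$, which exceeds $1$. Comparing volumes gives $p_i\le d^da_{j+1}^{j+1}$, and so
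$$a_{j+1}\ge a:=\big(\zeta/(d^dM)\big)^{1/(j+1)}.$$

Let $\Pi_i$ be the orthogonal projection onto the span of the $d-j$ longest axes. Take $z$ in its range with $s:=|z|/a\in(0,1]$. Both $c_i$ and $c_i+z/s$ belong to $C_i$. By convexity, $(1-s)C_i+sc_i\subseteq C_i\cap(C_i-z)$. Therefore
$$\Pr(V+z\notin C_i\mid V\in C_i)\le1-(1-s)^d\le d|z|/a.\tag{4}$$
The bound $d|z|/a$ also holds trivially for $z=0$ and for $|z|>a$. On cells that are not large, put $\Pi_i=0$.

*Step 2: a Metropolis move.* On the event $V\in C_i$, define
$$D:=\Pi_iG\cdot\mathbf 1\{V+\Pi_iG/\ell\in C_i\},\qquad V':=V+D/\ell .$$
Given $V\in C_i$ and $\Pi_iG/\ell=z$, the density of $V'$ at $v$ is
$$\mathbf 1_{C_i}(v)\,\big[\mathbf 1_{C_i}(v-z)+1-\mathbf 1_{C_i}(v+z)\big]\big/\operatorname{vol}C_i .$$
Since $G$ is symmetric, averaging over $z$ shows that $V'$ is uniform on $C_i$. Hence $(X,V')$ has the same law as $(X,V)$.

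A rank-$(d-j)$ orthogonal projection $\Pi$ satisfies $\operatorname{tr}(\Pi\Sigma)\ge S_j$. With (4), this gives
$$nS_0\ge\mathbb E|D|^2\ge(1-\zeta)nS_j-\frac{d\,\mathbb E|G|^3}{\ell a}\ge nS_j-\zeta n(S_0+1).$$
The last step holds for a large enough $r$ independent of $M$, because $\ell a\ge r(\zeta/d^d)^{1/(j+1)}$.

*Step 3: the correlation.* We have $\mathbb E\langle X,V'\rangle=\Phi(\mu)$ and $\mathbb E\langle V,V'\rangle=1-\mathbb E|D|^2/(2\ell^2)$. Also $\mathbb E\langle Z,V\rangle=0$ and $\langle G,D\rangle=|D|^2$, so
$$\ell\,\mathbb E\langle Z,V'\rangle=\mathbb E\langle Z,D\rangle\ge\mathbb E|D|^2-\zeta n\sqrt{S_0}.$$
Using $t\le\ell$,
$$\mathbb E\langle X+tV+Z,V'\rangle\ge\Phi(\mu)+t+\frac{\mathbb E|D|^2-2\zeta n\sqrt{S_0}}{2\ell}.$$
Step 2 and the choice of $\zeta$ complete the proof. ∎

*Proof of Theorem 1(a).* We may assume $S_j>0$. Fix $\eta\in(0,S_j)$, take $n,r$ from Lemma 6, and put $\ell:=rM^{1/(j+1)}=o(\sqrt H)$. The error terms below are uniform in $k$ and in the tube.

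*Step 1: reduction to radii $O(\sqrt H)$.* For $|z|=\epsilon_k$, both $\mu_k+z$ and $\mu_k-z$ lie in $\mathbb B_k$. The means of their images are at least $2(1-\lambda/H)\epsilon_k$ apart. Each is within $\epsilon_{k+1}$ of the mean of $\mu_{k+1}$. Thus
$$\epsilon_{k+1}\ge(1-\lambda/H)\epsilon_k.\tag{5}$$
If some $\epsilon_k^2$ exceeds $e^{2\lambda}S_0H$, then $\epsilon_H^2\ge(S_0-o(1))H$ and we are done. Otherwise, by (3), all radii and all norms $\|Q\|$ with $Q\in\mathbb B_k$ are $O(\sqrt H)$.

*Step 2: a block of $n$ steps.* Let $(\mu,\epsilon)$ and $(\mu',\epsilon')$ describe the balls at times $k$ and $k+n$. Put $T:=T_{k+n-1}\cdots T_k$ and $\kappa:=L^n-1=(1+o(1))n\lambda/H$. Driving trajectories with the same noise and summing the drift terms gives, for $Q\in\mathbb B_k$ and all $z$,
$$\mathbb W\big(T(Q+z),TQ+z\big)\le\kappa|z|,\qquad\mathbb W\big(TQ,Q*\mathbb P_\omega^{*n}\big)=O(H^{-1/2}).\tag{6}$$

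Let $(X,V)$ attain $\Phi(\mu)$. Take $t:=\min\{\epsilon,\ell\}$ and $Q:=\operatorname{law}(X+tV)$. Then $\mathbb W(Q,\mu)\le t$, so $Q\in\mathbb B_k$. Put $w:=\mathbb W(TQ,\mu')\le\epsilon'$. By (2), $w\ge\Phi(TQ)-\Phi(\mu')$. Lemma 6 and (6) therefore give
$$2\ell(w-t)\ge J-o(1),\qquad J:=n(S_j-\eta)-2\ell\big(\Phi(\mu')-\Phi(\mu)\big).\tag{7}$$

*Step 3: growth of the radius.* Let $F(s):=2\ell s$ for $0\le s\le\ell$, and $F(s):=s^2+\ell^2$ for $s\ge\ell$. Note that $2\ell s\le F(s)\le s^2+\ell^2$. We claim that
$$(1+\kappa)F(\epsilon')-(1-\kappa)F(\epsilon)\ge J-o(1).\tag{8}$$
If $\epsilon\le\ell$, then $F(\epsilon')-F(\epsilon)\ge2\ell(w-t)$, and (8) follows from (7).

Suppose $\epsilon>\ell$, so that $t=\ell$. By (1), the function
$$z\mapsto\mathbb W^2(TQ+z,\mu')-\mathbb W^2(Q+z,\mu)$$
is affine. Starting from $z=0$, move along a ray on which it does not decrease, until $\mathbb W(Q+z,\mu)=\epsilon$. Then $Q+z\in\mathbb B_k$ and $|z|\le\epsilon+\ell$. By (6), $\mathbb W(TQ+z,\mu')\le\epsilon'+\kappa(\epsilon+\ell)$. Hence
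$$\big(\epsilon'+\kappa(\epsilon+\ell)\big)^2-\epsilon^2\ge w^2-\ell^2\ge2\ell(w-\ell)\ge J-o(1).$$
Since $\kappa=O(1/H)$ and $\ell=o(\sqrt H)$, the left side is at most $(1+\kappa)\epsilon'^2-(1-\kappa)\epsilon^2+o(1)$. By (5), $\epsilon'\ge(1-\kappa)\ell$, so $F(\epsilon')\ge\epsilon'^2+\ell^2-\kappa^2\ell^2$. Together with $F(\epsilon)=\epsilon^2+\ell^2$, this proves (8).

*Step 4: summation.* Put $\Psi_k:=F(\epsilon_k)+2\ell\Phi(\mu_k)$. By (2) and Step 1, $0\le\Psi_k\le\epsilon_k^2+o(H)$. Since $\Phi\ge0$, (8) yields
$$(1+\kappa)\Psi_{k+n}\ge(1-\kappa)\Psi_k+n(S_j-\eta)-o(1).$$
Iterating over $N:=\lfloor H/n\rfloor$ blocks gives
$$\Psi_{Nn}\ge\frac{n(S_j-\eta)-o(1)}{1+\kappa}\sum_{i<N}\Big(\frac{1-\kappa}{1+\kappa}\Big)^i=\big(\chi(-\lambda)(S_j-\eta)-o(1)\big)H .$$
Finally, $\epsilon_H\ge(1-\kappa)\epsilon_{Nn}$ by (5), and $\eta$ is arbitrary. ∎

### A.2 Proof of Proposition 2

Let $Q\in\mathbb B_\epsilon(\mu)$. Couple $Y\sim Q$ optimally with $X$, and make it conditionally independent of $(\omega,X')$ given $X$. Then $\omega$ is independent of $(X,Y)$, so $g_k(Y)+\omega\sim T_kQ$. Write
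$$g_k(Y)+\omega-X'=\big(g_k(Y)-m\big)+\big(m+\omega-X'\big).$$
The first term is a function of $(X,Y)$ with $L^2$ norm at most $L\epsilon+\beta$. The second has conditional mean zero given $(X,Y)$ and second moment $v$. The two terms are therefore orthogonal, which gives the claim. ∎

### A.3 Proof of Theorem 1(b)

Note that $\sum_{i<H}L^{2i}\le\chi(\lambda)H$. For $j=0$, take $\mu_k=\delta_0$ and $\epsilon_0=0$. Proposition 2 gives $\epsilon_{k+1}^2=L^2\epsilon_k^2+S_0$, as required.

Let $j\ge1$, work in an eigenbasis of $\Sigma$, and fix $R\ge1$. The constants $C$ below do not depend on $R$.

*Step 1: the centers.* Truncate the first $j$ coordinates of $\omega$, recenter them, and round them randomly, without bias, to a fine grid. This gives a mesh $a>0$ and a bounded centered vector $\xi\in a\mathbb Z^j\times\{0\}$, coupled with $\omega$, such that
$$\mathbb E|\xi-\omega|^2\le S_j+1/R .$$
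In particular, $\mathbb E|\xi|^2\le C$. Put $h:=\sqrt H/R^2$, and take $H$ so large that $a\le h$ and $|\xi|\le h$.

Let $\Lambda:=a\mathbb Z^j\times h\mathbb Z^{d-j}$. Let $\operatorname{Round}(y)\in\Lambda$ round each coordinate of $y$ at random to an adjacent lattice value, with mean $y$. Coordinate $i$ has variance at most $h|y_i|$. Thus, for $|x|\le R\sqrt H$,
$$\mathbb E\big|\operatorname{Round}(b_k(x))-b_k(x)\big|^2\le\sqrt d\,\lambda/R .$$
Using independent copies $(\omega_k,\xi_k)$ and fresh roundings, set $X_0:=0$ and
$$X_{k+1}:=\begin{cases}X_k+\operatorname{Round}(b_k(X_k))+\xi_k,&|X_k|\le R\sqrt H,\\ X_k,&\text{otherwise.}\end{cases}$$
Let $\mu_k$ be the law of $X_k$. It is supported on the points of $\Lambda$ of norm at most $CR\sqrt H$. It therefore has at most $C_RH^{j/2}$ atoms, which is at most $M$ for large $H$.

*Step 2: moments.* In the first case, $X_{k+1}=g_k(X_k)+N_k$, where $N_k$ is conditionally centered, $\mathbb E[|N_k|^2\mid X_k]\le C$ and $|N_k|\le C\sqrt H$. Hence $\mathbb E|X_k|^2\le CH$. For a centered vector $N$,
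$$\mathbb E|y+N|^4\le|y|^4+8|y|^2\,\mathbb E|N|^2+3\,\mathbb E|N|^4 .$$
This gives $\mathbb E|X_{k+1}|^4\le L^4\,\mathbb E|X_k|^4+CH$, and so $\mathbb E|X_k|^4\le CH^2$. The event $E_k:=\{|X_k|>R\sqrt H\}$ thus satisfies
$$\Pr(E_k)\le C/R^4,\qquad\mathbb E\big[|X_k|^2\mathbf 1_{E_k}\big]\le CH/R^2 .$$

*Step 3: the radii.* Set $\epsilon_0=0$ and apply Proposition 2 to $(X_k,\omega_k,X_{k+1})$. Bias occurs only on $E_k$, where it equals $-b_k(X_k)$. Hence
$$\beta_k\le\frac{C}{R\sqrt H},\qquad v_k\le S_j+\frac CR .$$
The inequality $\sqrt{(p+p')^2+v}\le\sqrt{p^2+v}+p'$ for $p,p'\ge0$ gives, by induction,
$$\epsilon_H\le\Big(\sum_{k<H}L^{2(H-1-k)}v_k\Big)^{1/2}+\sum_{k<H}L^{H-1-k}\beta_k\le\sqrt H\Big(\sqrt{\chi(\lambda)(S_j+C/R)}+C/R\Big).$$
Since $R$ is arbitrary, the claim follows. ∎

### A.4 Proof of Theorem 3

Write $\theta:=M^{-1/d}$, and let $B(x,s)$ denote a closed Euclidean ball.

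**Lemma 7 (Trade-off).** *Suppose $\mathbb P_\omega\ge c_0\,\mathrm{Leb}$ on $B(z_0,4r)$, with $c_0,r>0$. Let $\mu$ be finitely supported, and put $\nu:=\mu*\mathbb P_\omega$ and $\Gamma:=\Phi(\nu)-\Phi(\mu)$. Then $\Gamma>0$, and every $\mu'$ with at most $M$ atoms satisfies $\Gamma\cdot\mathbb W(\nu,\mu')\ge c\,\theta$.*

*Proof.* By Brenier's theorem [13], there are a convex function $\varphi$ and an optimal coupling of $Y\sim\nu$ with $V$ such that $V\in\partial\varphi(Y)$ almost surely. Since $K$ is bounded, $\varphi$ can be taken Lipschitz on $\mathbb R^d$. Then $\Phi(\nu)=\mathbb E\varphi(Y)+\mathbb E\varphi^*(V)$, while Young's inequality gives $\Phi(\mu)\le\int\varphi\,d\mu+\mathbb E\varphi^*(V)$. Hence
$$\Gamma\ge\int\gamma\,d\mu,\qquad\gamma(x):=\mathbb E\varphi(x+\omega)-\varphi(x)\ge0 .$$
Call an atom $x$ *good* if $\gamma(x)\le2\Gamma$. The good atoms have total mass at least $1/2$.

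Fix a good $x$ and $p\in\partial\varphi(x)$. The function $y\mapsto\varphi(y)-\varphi(x)-\langle p,y-x\rangle$ is convex and nonnegative. Its integral over $B(x+z_0,4r)$ is at most $2\Gamma/c_0$. A convex function is at most its average over a ball centered at the point, so this function is at most $C\Gamma$ on $B(x+z_0,3r)$. Its subgradients on $B(x+z_0,2r)$ therefore have norm at most $C\Gamma$.

Thus $Y\in B(x+z_0,2r)$ forces $|V-p|\le C\Gamma$, and
$$\mu\big(B(x,r)\big)\,\mathbb P_\omega\big(B(z_0,r)\big)\le\nu\big(B(x+z_0,2r)\big)\le C\Gamma^d .$$
So $\mu(B(x,r))\le C\Gamma^d$ for every good $x$. In particular, $\Gamma>0$.

Let $\nu_0\le\nu$ be the convolution of the good part of $\mu$ with the measure $c_0\mathbf 1_{B(z_0,r/2)}\mathrm{Leb}$. Its mass is at least a constant $c_1>0$. Its density is at most $C\Gamma^d$, because a ball of radius $r/2$ containing a good atom $x$ lies in $B(x,r)$. For $s=c\,\theta/\Gamma$ with $c$ small, any $M$ balls of radius $s$ have total $\nu_0$-mass at most $c_1/2$. Hence $\mathbb W^2(\nu,\mu')\ge c_1s^2/2$. ∎

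*Proof of (a).* Put $\delta_k:=\mathbb W(T_k\mu_k,\mu_{k+1})$ and $\Gamma_k:=\Phi(T_k\mu_k)-\Phi(g_k\#\mu_k)$. Additivity gives $\sum_k\delta_k\le\epsilon_H$ and $\epsilon_k\le\epsilon_H$. By (2),
$$\Gamma_k\le\Phi(\mu_{k+1})-\Phi(\mu_k)+\delta_k+\frac\lambda H\|\mu_k\| .$$
Summing and using (3) gives $\sum_k\Gamma_k\le C(\sqrt H+\epsilon_H)$. Lemma 7 and Cauchy–Schwarz now yield
$$c\,\theta H^2\le\Big(\sum_k\sqrt{\Gamma_k\delta_k}\Big)^2\le C\epsilon_H\big(\sqrt H+\epsilon_H\big).$$
If $\epsilon_H\le\sqrt H$, this gives $\epsilon_H\ge c\,\theta H^{3/2}$. Otherwise it gives $\epsilon_H\ge c\sqrt\theta\,H$. ∎

*Proof of (b).* Let $\tau:=\min\{H,\lceil1/\theta\rceil\}$. Run the system, but reset its state to $0$ at every positive multiple of $\tau$ smaller than $H$. Let $\nu_k$ be the resulting law at time $k$.

A sum of at most $\tau$ noise vectors has $L^3$ norm at most $C\sqrt\tau$, by the Marcinkiewicz–Zygmund inequality. By Gronwall's inequality, the same bound holds for $\nu_k$ and $T_k\nu_k$. Pierce's lemma gives $M$-atom laws $\mu_k$ with $\mathbb W(\mu_k,\nu_k)\le C\theta\sqrt\tau$, and we take $\mu_0=\nu_0$.

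Then $\delta_k:=\mathbb W(T_k\mu_k,\mu_{k+1})\le C\theta\sqrt\tau$, with an additional $C\sqrt\tau$ at each reset. The radii $\epsilon_0=0$, $\epsilon_{k+1}=L\epsilon_k+\delta_k$ define an additive tube, and
$$\epsilon_H\le C\Big(H\theta\sqrt\tau+\mathbf 1_{\{\tau<H\}}\frac H{\sqrt\tau}\Big)\le CA(H,M).\qquad∎$$

### A.5 Proofs of Corollaries 4 and 5

*Proof of Corollary 4.* As above, $x_H$ has $L^3$ norm at most $C\sqrt H$. Pierce's lemma then gives the claim for re-learning.

For tubes, Theorem 1(a) with $j=d-1$ excludes $M=o(H^{d/2})$ along any subsequence. The construction of A.3, with $j=d$ and a large fixed $R$, uses $O(H^{d/2})$ atoms.

For additive tubes, apply Theorem 3 and note that $A(H,M)/\sqrt H=\min\{H\theta,\sqrt{H\theta}\}$. ∎

*Proof of Corollary 5.* Constants may now depend on $M$ and $\alpha$.

Consider a tube on the interval $[k,k+n]$. If $n\ge k$, Assumption 1 holds with horizon $n$ and $\lambda=0$. Theorem 1(a) with $j=0$ then gives $(1-o(1))n\le\alpha(k+n)$ as $n\to\infty$. Thus $n\le C(k+1)$ in all cases, and $\Omega(\log H)$ tubes are needed.

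In an additive tube, each step adds at least $\sqrt{qS_0}$ to the radius. Indeed, conditionally on the current atom, the noise is approximated by at most $M$ points. Such a tube therefore has at most $\sqrt{\alpha H/q}$ steps, and $\Omega(\sqrt H)$ of them are needed.

Conversely, fix $\alpha'\in(q,\alpha)$. The state law at time $k$ is $\mathcal N(0,k\Sigma)$, so re-learning achieves $\epsilon_k^2=\alpha'S_0k$. Keep the center fixed afterwards.

Proposition 2 with $X'=X$ gives $\epsilon_{k+n}^2=S_0(\alpha'k+n)$. This meets the requirement for $n\le(\alpha-\alpha')k$, so $O(\log H)$ tubes suffice.

The additive update $\epsilon_{k+n}=\sqrt{S_0}\,(\sqrt{\alpha'k}+n)$ meets it for $n\le(\sqrt\alpha-\sqrt{\alpha'})\sqrt k$, so $O(\sqrt H)$ additive tubes suffice. ∎
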